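\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\title{On Square-root Regression with General Penalties:\\ The Range of the Distributionally Robust Interpretation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square-root regression model with a seminorm penalty is known to be a distributionally robust optimization (DRO) problem for the squared loss over an optimal transport ball. In this paper, we extend this equivalence to convex penalties and prove its converse. For data with a bounded mean squared response, we show that a transport cost reproducing the square-root estimator exists if and only if the penalty is a coercive convex function of a linear image of the regression vector. The cost is explicit, and the elastic net, bridge and asymmetric Lasso penalties are covered. We then ask when one cost can serve all weighted samples, without a bound on the response. In dimension at least two, a translation invariant cost does so if and only if the penalty is convex and lies within a bounded distance of a seminorm. For arbitrary costs, the distance can grow at most logarithmically, and we construct an example attaining this rate.
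\end{abstract}

\section{Introduction}

Regularized linear regression is a basic tool in high dimensional statistics. Given a design matrix $X\in\R^{N\times n}$ and a response vector $Y\in\R^N$, the square-root regularized model minimizes $\|Y-X\beta\|+\lambda p(\beta)$, where $p$ is a penalty and $\lambda>0$. \citet{belloni2011} proposed this model with $p=\|\cdot\|_1$ because $\lambda$ can then be tuned without knowing the noise level.

It is convenient to allow weighted samples. For $z=(x,y)\in\R^{n+1}$ and a finitely supported probability measure $\PP$, let
\[
r_z(\beta):=y-\beta^Tx,\qquad \sigma(\beta,\PP):=\big(\E_{\PP}[r_z(\beta)^2]\big)^{1/2}.
\]
We consider the square-root model in the form
\begin{equation}\label{eq:sr}
\min_{\beta\in\R^n}\ \big\{\sigma(\beta,\PP)+\sqrt{\delta}\,p(\beta)\big\},
\end{equation}
which is the model above when $\PP$ is the empirical distribution and $\delta=\lambda^2/N$. We compare it with the distributionally robust optimization (DRO) problem
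\begin{equation}\label{eq:dro}
\min_{\beta\in\R^n}\ R_\delta(\beta,\PP),\qquad
R_\delta(\beta,\PP):=\sup_{\QQ:\,\mathcal{D}_c(\QQ,\PP)\le\delta}\E_{\QQ}[r_z(\beta)^2],
\end{equation}
where $\mathcal{D}_c$ is the optimal transport cost induced by a cost function $c$.

\citet{blanchet2019} proved that \eqref{eq:sr} and \eqref{eq:dro} are equivalent for a suitable $c$ when $p$ is an $\ell_q$ norm of $\beta$ or of $(-\beta,1)$, and \citet{blanchet2017} treated the group Lasso. Our starting point is the unified result of \citet[Theorem~4]{chu2022}. If $p$ is a nonnegative combination of a norm and a seminorm, and $c$ charges $p_*(x'-x)^2$ for moving the predictor and forbids moving the response, then their proof gives
\begin{equation}\label{eq:ctz}
R_\delta(\beta,\PP)=\big(\sigma(\beta,\PP)+\sqrt\delta\,p(\beta)\big)^2 .
\end{equation}

Later work has extended \eqref{eq:ctz} in several directions. \citet{wu2022} fixed a norm cost and characterized the convex losses for which such an identity holds. \citet{chu2024} gave sufficient conditions for general losses and costs. There the penalty is a weak Lipschitz constant computed from the given cost, and in their square-root regression examples it is a seminorm of $\beta$ or of $(-\beta,1)$. \citet{stefansson2026} varied the order of the Wasserstein distance. \citet{olea2022} used max-sliced Wasserstein balls for convex penalties satisfying a subgradient condition, but that condition forces the penalty to be a seminorm (see Appendix~\ref{app:remark}). Ridge regression has been obtained from transport balls \citep{li2022,chu2024}, though in its squared-loss form, and the elastic net considered by \citet{sen2026} is a sum of unsquared norms. To the best of our knowledge, it has not been determined which penalties in \eqref{eq:sr} come from a transport cost. This includes the usual elastic net $\|\beta\|_1+\alpha\|\beta\|^2$ of \citet{zou2005}.

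We study this question under a weak notion of equivalence. We say that $c$ \emph{represents} $p$ at $(\PP,\delta)$ if \eqref{eq:sr} and \eqref{eq:dro} have the same solution set. Our contributions are as follows.
\begin{itemize}
\item We extend the theorem of \citet{chu2022} from seminorms to all penalties $p(\beta)=f(B\beta)$ with $f$ convex and coercive. For each $M>0$, one explicit cost represents $p$ for all sample sizes, all designs, and all $Y$ and $\lambda$ with $\|Y\|<M\lambda$. No other penalty has this property (Theorem~\ref{thm:bounded}).
\item For $n\ge2$, we determine when the bound on the response can be removed. With a translation invariant cost, this is possible exactly when $p$ is convex and differs from a seminorm by a bounded function. With an arbitrary cost, the same criterion holds for semialgebraic and for separable penalties. In general the difference is $O(\log\|\beta\|)$, and this rate is attained (Theorem~\ref{thm:all}).
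\end{itemize}
The main tool for the second result is a rigidity property. If the two problems have the same solutions for all data, then $R_\delta$ is, away from the minimizers of $p$, a function of the objective in \eqref{eq:sr} plus a term free of $\beta$. This needs no smoothness, convexity or metric property of $c$.

The paper is organized as follows. Section~\ref{sec:dro} constructs the cost and proves the first result. Section~\ref{sec:all} proves the rigidity property and the second result, and Section~\ref{sec:conclusion} concludes.

\bigskip
\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf{e}_j$ for the $j$th unit vector, $\one_z$ for the Dirac measure at $z$, and $\mathcal{P}$ for the set of finitely supported probability measures on $\R^{n+1}$. We set $0/0=0$ and $a/0=\infty$ for $a>0$. For a seminorm $p$, let $p_*(x):=\sup\{x^T\beta\mid p(\beta)\le1\}$. A \emph{penalty} is a lower semicontinuous function $p:\R^n\to[0,\infty)$. It is \emph{admissible} if $p(\beta)=f(B\beta)$ for a matrix $B$ and a finite convex function $f$ that is coercive, i.e., has bounded sublevel sets. Equivalently, $p$ is convex, invariant under translations by a subspace $V$, and coercive on $V^\perp$. The recession function of a convex penalty is $p^\infty(\beta):=\lim_{t\to\infty}p(t\beta)/t$. It is sublinear and satisfies $p\le p(0)+p^\infty$.

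\section{DRO Formulation of Square-root Models with Convex Penalties}\label{sec:dro}

In this section, we show that the admissible penalties are exactly those that have a DRO formulation on data with a bounded mean squared response.

\subsection{Optimal Transport Costs}

A \emph{cost function} is a lower semicontinuous map $c:\R^{n+1}\times\R^{n+1}\to[0,\infty]$ with $c(z,z)=0$. It is \emph{translation invariant} if $c(z',z)$ depends only on $z'-z$. We define $\mathcal{D}_c(\QQ,\PP):=\inf_\pi\E_\pi[c(z',z)]$, where $\pi$ ranges over the joint laws of $z'\sim\QQ$ and $z\sim\PP$. The infimum is attained \citep[Theorem~4.1]{villani2009}. For $\gamma\ge0$, let
\[
\phi_z(\beta,\gamma):=\sup_{z':\,c(z',z)<\infty}\big\{r_{z'}(\beta)^2-\gamma c(z',z)\big\}\in[0,\infty].
\]
This function is convex, lower semicontinuous, and nonincreasing in $\gamma$.

The next proposition collects what holds for every cost. Part (a) is the duality formula of \citet[Proposition~1]{blanchet2019}, and we include a short proof for weighted samples.

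\begin{proposition}\label{prop:basic}
Let $c$ be a cost function, $\PP\in\mathcal{P}$ and $\delta>0$.
\begin{itemize}
\item[\rm(a)] $R_\delta(\beta,\PP)=\min_{\gamma\ge0}\{\gamma\delta+\E_\PP[\phi_z(\beta,\gamma)]\}$.
\item[\rm(b)] $\sqrt{R_\delta(\cdot,\PP)}$ is convex, and the solution set of \eqref{eq:dro} is the sum of a nonempty compact convex set and a subspace.
\item[\rm(c)] If $R_\delta(\cdot,\PP)$ is finite, then there is a seminorm $q_0$ on $\R^n$ such that $\sqrt{R_\delta(\cdot,\PP)}-q_0$ is bounded and $q_0(\beta)^2\ge\E_\PP[(\beta^Tx)^2]$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $\rho\mapsto R_\rho(\beta,\PP)$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Maximizing over the destination of each atom separately gives $\sup_{\rho\ge0}\{R_\rho(\beta,\PP)-\gamma\rho\}=\E_\PP[\phi_z(\beta,\gamma)]$. This proves ``$\le$'' in (a). If $R_\delta(\beta,\PP)<\infty$, equality holds when $\gamma$ is a supergradient at $\rho=\delta$.

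For $w\in\R^{n+1}$, let $q(w)$ be the supremum of $(\E_\QQ[(w^Tz)^2])^{1/2}$ over the ball in \eqref{eq:dro}. Then $q$ is a seminorm on the subspace where it is finite, and $\sqrt{R_\delta(\beta,\PP)}=q(-\beta,1)$. If this is identically infinite, the solution set is $\R^n$. Otherwise, fix $\beta_0$ with $q(-\beta_0,1)<\infty$. On the affine space where $q(-\beta,1)<\infty$, we have
\[
|q(-\beta,1)-q(\beta-\beta_0,0)|\le q(-\beta_0,1).
\]
On that space, $q(-\beta,1)$ is therefore continuous, invariant under $\{b\mid q(b,0)=0\}$, and coercive modulo this subspace. This proves (b). For (c), take $\beta_0=0$ and $q_0(\beta):=q(\beta,0)$, and note that $\PP$ lies in its own ball.
\end{proof}

\subsection{DRO Formulation}

Given a convex penalty $p$, a nonempty set $\Theta\subseteq\R^n$ and a constant $C$ with $p+C\ge0$ on $\Theta$, we define
\begin{equation}\label{eq:cost}
c_{\Theta,C}\big((x',y'),(x,y)\big):=\left(\sup_{\beta\in\Theta}\frac{|y'-y-\beta^T(x'-x)|}{p(\beta)+C}\right)^2 .
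\end{equation}
This is a translation invariant cost function.

\begin{proposition}\label{prop:identity}
Suppose that every $\beta\in\Theta$ has a subgradient $g\in\partial p(\beta)$ such that
\begin{equation}\label{eq:tangent}
g^T(\beta-\beta')\le p(\beta)+p(\beta')+2C\qquad\forall\,\beta'\in\Theta .
\end{equation}
Then, for $c=c_{\Theta,C}$ and all $\PP\in\mathcal{P}$, $\delta>0$ and $\beta\in\Theta$,
\begin{equation}\label{eq:identity}
R_\delta(\beta,\PP)=\big(\sigma(\beta,\PP)+\sqrt\delta\,(p(\beta)+C)\big)^2 .
\end{equation}
\end{proposition}

We first explain the role of $C$. If $p$ is a seminorm, we may take $\Theta=\R^n$ and $C=0$. The term $\beta=0$ in \eqref{eq:cost} then forces $y'=y$, the cost becomes $p_*(x'-x)^2$, and we recover \eqref{eq:ctz}. Conversely, suppose \eqref{eq:ctz} holds for some cost at $\PP=\one_0$ and all $\beta$, with $p(0)=0$. Then $q(0,1)=0$ in the preceding proof, so $\sqrt\delta\,p=q(\cdot,0)$ is a seminorm. A shift is therefore needed to go further. It allows the response to move at a finite price, and it does not change the estimator.

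The proof uses the rank-one perturbation familiar from robust regression \citep{xu2010,bertsimas2018,olea2022}. For a given norm on $\R^{n+1}$ the resulting identity is known \citep{blanchet2019,chu2024}. The point here is the choice of a cost that produces a prescribed penalty.

\begin{proof}
If $c(z',z)<\infty$, then $|r_{z'}(\beta)|\le|r_z(\beta)|+(p(\beta)+C)\sqrt{c(z',z)}$. Minkowski's inequality gives ``$\le$'' in \eqref{eq:identity}.

For the reverse inequality, let $a:=(-g,\,p(\beta)+C-g^T\beta)\in\R^{n+1}$, so that $r_a(\beta')=p(\beta)+C+g^T(\beta'-\beta)$. For $\beta'\in\Theta$, this is at most $p(\beta')+C$ by convexity, and at least $-p(\beta')-C$ by \eqref{eq:tangent}. Hence $c(z+ta,z)\le t^2$ for all $t\in\R$. Move each atom $z$ of $\PP$ to $z+t_za$, where $t_z:=\sqrt\delta\,r_z(\beta)/\sigma(\beta,\PP)$, or $t_z:=\sqrt\delta$ if $\sigma(\beta,\PP)=0$. The total cost is at most $\delta$. The new residuals are $r_z(\beta)+t_z(p(\beta)+C)$, and their mean square is the right side of \eqref{eq:identity}.
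\end{proof}

We can now state our first main theorem.

\begin{theorem}\label{thm:bounded}
For a penalty $p$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $p$ is admissible.
\item[\rm(ii)] For every $M>0$, there is a cost function that represents $p$ at every $(\PP,\delta)$ with $\E_\PP[y^2]<M^2\delta$.
\item[\rm(iii)] There is $\delta>0$ such that, for every empirical distribution $\PP$, some cost function, possibly depending on $\PP$, represents $p$ at $(\PP,\delta)$.
\end{itemize}
In {\rm(ii)} one can take $c_{\Theta,C}$ with $\Theta=\{\beta\mid p(\beta)<p(0)+M\}$ and $C$ depending only on $p$ and $M$. For this cost and all such $(\PP,\delta)$,
\[
\min_{\beta\in\R^n}R_\delta(\beta,\PP)=\Big(\min_{\beta\in\R^n}\big\{\sigma(\beta,\PP)+\sqrt\delta\,p(\beta)\big\}+\sqrt\delta\,C\Big)^2 .
\]
If $p$ is even, $p(0)=0$, and $p(t\beta)\le t^kp(\beta)$ for some $k\ge1$ and all $t\ge1$ and $\beta$, then $C=(k-1)M$ suffices.
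\end{theorem}

\begin{proof}
Assume (i), with $p=f(B\,\cdot)$. The set $B\Theta$ is bounded, and so are the subgradients of $f$ on it. Hence \eqref{eq:tangent} holds for some finite $C$. The objective of \eqref{eq:sr} is invariant under a subspace and coercive modulo that subspace, so its solution set $S$ is nonempty and closed. Comparison with $\beta=0$ shows that $S\subseteq\Theta$.

By Proposition~\ref{prop:identity}, the convex function $\sqrt{R_\delta(\cdot,\PP)}$ equals this objective plus $\sqrt\delta\,C$ on the open set $\Theta$. The points of $S$ are thus local, and hence global, solutions of \eqref{eq:dro}. The solution set $S'$ of \eqref{eq:dro} satisfies $S'\cap\Theta=S$. So $S$ is both open and closed in the convex set $S'$, and $S=S'$. This proves (ii) and the formula for the optimal value.

Under the additional assumptions, letting $t\downarrow1$ gives $g^T\beta\le kp(\beta)$ for $g\in\partial p(\beta)$. The subgradient inequality at $-\beta'$ then yields
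\[
g^T(\beta-\beta')\le2g^T\beta+p(\beta')-p(\beta)\le p(\beta)+p(\beta')+2(k-1)M .
\]

Clearly (ii) implies (iii). Assume (iii), and rescale $p$ and the costs so that $\delta=1$. We first prove that $p$ is convex. Fix $\beta_0$ and $d\ne0$, and write $\beta=\beta_0+td+b$ with $b\perp d$. Choose $L>\max p(\beta_0\pm d)$ and $A>0$, and let $\vartheta(t):=\sqrt{A^2+L^2t^2}$. Then $\vartheta''\le L^2/A$, and there is $U\ge1$ with $\vartheta(U)-\vartheta(U-1)>\max p(\beta_0\pm d)$. For $K>0$ and $|u|\le U$, consider the problem
\[
\min_\beta\ \Big\{\sqrt{\vartheta(t-u)^2+K^2\|b\|^2}+p(\beta)\Big\}.
\]
The expression under the root is a sum of $n+1$ squares of affine functions, so this is \eqref{eq:sr} for a sample of size $n+1$. Its solution set $S_u$ is nonempty and convex by Proposition~\ref{prop:basic}(b), and the graph of $u\mapsto S_u$ is compact.

By the choice of $U$, we have $t>0$ on $S_U$ and $t<0$ on $S_{-U}$. The values of $u$ for which $S_u$ meets $\{t\ge0\}$, and those for which it meets $\{t\le0\}$, form two nonempty closed sets covering $[-U,U]$. They share a point $u_K$. By convexity, $S_{u_K}$ contains a point $\beta_0+b_K$ with $t=0$. Comparing it with $\beta_0\pm d$ and averaging, we obtain
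\[
\sqrt{\vartheta(u_K)^2+K^2\|b_K\|^2}+p(\beta_0+b_K)\le\vartheta(u_K)+\frac{L^2}{2A}+\frac{p(\beta_0+d)+p(\beta_0-d)}2 .
\]
Thus $b_K\to0$ as $K\to\infty$. Using lower semicontinuity and then letting $A\to\infty$, we see that $p$ is midpoint convex. Being lower semicontinuous, it is convex.

Finally, Proposition~\ref{prop:basic}(b) with $\PP=\one_0$ shows that $\arg\min p$ is the sum of a nonempty compact set and a subspace $V$. All nonempty sublevel sets of $p$ have the same recession cone \citep[Theorem~8.7]{rockafellar1970}. Hence $p$ is invariant under $V$ and coercive on $V^\perp$.
\end{proof}

For an empirical distribution, the condition in (ii) reads $\|Y\|<M\lambda$. Once the response is normalized, one cost therefore covers every design and the whole regularization path above any positive level of $\lambda$. Theorem~\ref{thm:bounded} applies, for example, to the following penalties:
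\begin{itemize}
\item the elastic net $\|\beta\|_1+\alpha\|\beta\|^2$ and its group and fused versions, with $C=M$ in every dimension;
\item the bridge penalty $\sum_j|\beta_j|^k$, $k>1$, with $C=(k-1)M$;
\item the asymmetric Lasso penalty $\sum_j\max\{a\beta_j,-b\beta_j\}$, with $a,b>0$.
\end{itemize}
It also shows that nonconvex penalties such as SCAD, MCP and $\ell_0$ have no DRO formulation of the form \eqref{eq:dro}, even if the cost is chosen after seeing the sample.

\section{Cost Functions that Serve All Data Sets}\label{sec:all}

The cost in Theorem~\ref{thm:bounded} depends on $M$. In this section, we ask when a single cost represents $p$ at $(\PP,\delta)$ for a fixed $\delta$ and all $\PP\in\mathcal{P}$.

\subsection{Structure of the Worst-case Loss}\label{sec:structure}

Throughout this subsection, we assume that $c$ is such a cost. After replacing $c$ by $c/\delta$ and $p$ by $\sqrt\delta\,p$, we take $\delta=1$ and write $R:=R_1$. By Theorem~\ref{thm:bounded}, $p$ is admissible, with an invariant subspace $V$. We assume that $p$ is not constant.

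Fix $\beta$, and let $T(z):=(r_z(\beta)x,\,r_z(\beta)^2)$. When $\sigma(\beta,\PP)=\tau>0$, the optimality condition of \eqref{eq:sr} at $\beta$ is
\begin{equation}\label{eq:kkt}
\E_\PP[T]=(\tau g,\tau^2)\quad\text{for some }g\in\partial p(\beta).
\end{equation}
Fix also $g\in\partial p(\beta)$. We call a finite set $F\subset\R^{n+1}$ \emph{rich} for $\tau$ if $(\tau g,\tau^2)$ is interior to the convex hull of $T(F)$. Let $\mathcal{P}_F$ be the open simplex of probability measures with support exactly $F$, and let
\[
L_\tau^F:=\{\mu\in\mathcal{P}_F\mid\E_\mu[T]=(\tau g,\tau^2)\}.
\]
We use three elementary facts.
\begin{itemize}
\item[(F1)] Every dense subset of $\R^{n+1}$ contains a finite set that is rich for all $\tau$ in a given compact subinterval of $(0,\infty)$. This is because $T$ is continuous and its range contains $\R^n\times(0,\infty)$. Finite supersets of rich sets are rich.
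\item[(F2)] If $F$ is rich for $\tau$, then $L^F_\tau$ is nonempty, convex, and relatively open in the affine space defined by its equations. Each of its points lies on a continuous path $\tau'\mapsto\mu(\tau')\in L_{\tau'}^F$ defined near $\tau$. Indeed, $\mu\mapsto\E_\mu[T]$ maps $\mathcal{P}_F$ onto the interior of the convex hull of $T(F)$, and its linear part has a right inverse.
\item[(F3)] Let $Z$ be dense in $\R^{n+1}$, and suppose that $u:Z\to\R$ has constant expectation on $L_\tau^F$ for each $F\subset Z$ that is rich for $\tau$. Then $u$ is an affine function of $T$ on $Z$. This holds on each rich $F$ by (F2) and linear algebra, and any rich set determines the affine function uniquely.
\end{itemize}
Applying (F3) to first order conditions is a form of Osband's principle from the theory of scoring functions \citep{osband1985,fissler2016}. Here we must also handle an unknown multiplier $\gamma$ and the lack of smoothness.

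We note that $R$ is finite everywhere. Given $z$, take a set $F\ni z$ that is rich for $\tau=1$, and take $\mu\in L_1^F$. The predictors in $F$ span $\R^n$, so the common solution set of \eqref{eq:sr} and \eqref{eq:dro} for $\mu$ is bounded. It contains $\beta$, and hence $R(\beta,\mu)<\infty$. By Proposition~\ref{prop:basic}(a), $\phi_z(\beta,\gamma)<\infty$ for large $\gamma$. Since $\beta$ and $z$ are arbitrary, the claim follows.

The next proposition describes how $R$ depends on the data.

\begin{proposition}\label{prop:data}
Suppose that $p$ is differentiable at $\beta$ and $g=\nabla p(\beta)\ne0$. Then there are real functions $G(\beta,\cdot)$ on $(0,\infty)$ and $m(\beta,\cdot)$ on $\R^{n+1}$, the latter vanishing at $z_0:=(0,0)$ and $z_1:=(0,1)$, such that
\begin{equation}\label{eq:split}
R(\beta,\PP)=G\big(\beta,\sigma(\beta,\PP)\big)+\E_\PP[m(\beta,z)]\qquad\text{whenever }\sigma(\beta,\PP)>0 .
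\end{equation}
\end{proposition}

\begin{proof}
We omit $\beta$ from $r_z$ and $\phi_z$. Let $J$ be an open interval with compact closure in $(0,\infty)$, and let $F$ be rich for all $\tau\in J$. For $\mu\in\mathcal{P}_F$, let $\Gamma(\mu)$ be the set of minimizers of $\gamma+\E_\mu[\phi_z(\gamma)]$ over $\gamma\ge0$. These sets are nonempty, uniformly bounded compact intervals, and $\Gamma$ has a closed graph over $\mathcal{P}_F$. So $\Gamma$ maps connected sets onto intervals. Put $\Gamma_\tau^F:=\Gamma(L_\tau^F)$. By (F2),
\begin{equation}\label{eq:interval}
\bigcup_{\tau\in J'}\Gamma^F_\tau\ \text{ is an interval for every interval }J'\subseteq J .
\end{equation}

First, we show that the intervals $\Gamma^F_\tau$ are pairwise disjoint. Let $\gamma\in\Gamma(\mu)\cap\Gamma(\mu')$ with $\mu\in L^F_\tau$ and $\mu'\in L^F_{\tau'}$. By \eqref{eq:kkt}, $\beta$ solves \eqref{eq:dro} for both measures. Thus $(\beta,\gamma)$ jointly minimizes the dual objective of Proposition~\ref{prop:basic}(a) for both, and hence for $(\mu+\mu')/2$. So $\beta$ solves \eqref{eq:sr} for this average, and \eqref{eq:kkt} gives
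\[
\frac{\tau+\tau'}2\,g=\sqrt{\frac{\tau^2+\tau'^2}2}\;g .
\]
Since $g\ne0$, we have $\tau=\tau'$.

Second, we show that $\Gamma(\mu)=\Gamma_\tau^F$ for all $\mu\in L_\tau^F$. By disjointness, $\Gamma_\tau^F$ is a singleton for all but countably many $\tau$, and for these $\tau$ the function $R(\beta,\cdot)$ is affine on $L_\tau^F$. This function is concave, hence continuous, on $\mathcal{P}_F$. Passing to the limit along the paths in (F2), we find that it is affine on $L_\tau^F$ for every $\tau\in J$. If $\gamma\in\Gamma(\mu)$, then $\mu'\mapsto\gamma+\E_{\mu'}[\phi_z(\gamma)]-R(\beta,\mu')$ is nonnegative and affine on $L_\tau^F$, and it vanishes at the relative interior point $\mu$. So it vanishes identically, which proves the claim. In particular, $\Gamma^F_\tau$ is compact.

Third, we show that $\Gamma_\tau^F$ does not depend on $F$. By \eqref{eq:interval}, the unions of $\Gamma^F_{\tau'}$ over $\tau'<\tau$ and over $\tau'>\tau$ are disjoint nonempty intervals, each adjacent to $\Gamma_\tau^F$. They therefore lie on opposite sides of it, and $I^F:=\bigcup_{\tau\in J}\Gamma_\tau^F$ is an open interval.

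Let $F'\supseteq F$ be finite, and take $\gamma\in\Gamma_\tau^{F'}$, $\mu\in L_\tau^F$ and $\mu'\in L_\tau^{F'}$. Then $\gamma$ is optimal for $(1-\varepsilon)\mu+\varepsilon\mu'\in L_\tau^{F'}$ when $0<\varepsilon<1$. The functions $\phi_z$, $z\in F'$, are finite on $I^{F'}$. Letting $\varepsilon\to0$, we see that $\gamma$ is optimal for $\mu$ within this open interval, and hence globally by convexity. Thus $\Gamma_\tau^{F'}\subseteq\Gamma_\tau^F$ for all $\tau\in J$. The interval $I^{F'}$ then has points on both sides of $\Gamma_\tau^F$ and so contains it. Disjointness gives $\Gamma_\tau^{F'}=\Gamma_\tau^F$. Comparing two rich sets with their union, we may now write $\Gamma_\tau$ without reference to $F$ or $J$. The set $I:=\bigcup_{\tau>0}\Gamma_\tau$ is an open interval on which every $\phi_z$ is finite.

Fourth, we determine $\phi_z$ on $I$. Let $Z$ be any countable dense set containing $z_0$ and $z_1$. For all but countably many $\gamma\in I$, all the convex functions $\phi_z$, $z\in Z$, are differentiable at $\gamma$. If such a $\gamma$ lies in $\Gamma_\tau$, then $\E_\mu[\phi'_z(\gamma)]=-1$ on $L_\tau^F$ for every rich $F\subset Z$. By (F3), there are $k_0,k_1\in\R$ and $h\in\R^n$, depending on $\gamma$, such that
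\[
\phi_z'(\gamma)=k_0+k_1r_z^2+r_z\,h^Tx\qquad\forall\,z\in Z .
\]
The left side is nonpositive. By density, the right side is nonpositive on $\R^{n+1}$, and taking $r_z=1$ with $x$ arbitrary gives $h=0$. Hence the locally Lipschitz function $\phi_z-(1-r_z^2)\phi_{z_0}-r_z^2\phi_{z_1}$ has derivative zero almost everywhere, and it is constant on $I$. Since $Z$ may contain any given point, this holds for every $z$. We call the constant $m(\beta,z)$.

Finally, if $\sigma(\beta,\PP)=\tau>0$, then for $\gamma\in I$,
\[
\gamma+\E_\PP[\phi_z(\gamma)]=\big\{\gamma+(1-\tau^2)\phi_{z_0}(\gamma)+\tau^2\phi_{z_1}(\gamma)\big\}+\E_\PP[m(\beta,z)] .
\]
The choice $\PP\in L_\tau^F$ shows that the term in braces attains its minimum over $I$, which we call $G(\beta,\tau)$. For general $\PP$, the left side is convex and attains its minimum over the open interval $I$. This minimum is therefore global, and \eqref{eq:split} follows.
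\end{proof}

We next let $\beta$ vary over the open set $O:=\{\beta\mid p(\beta)>\min p\}$. For $s>\min p$, the set $O\cap\{p<s\}$ is, modulo $V$, a bounded open convex set with a compact convex subset removed. If $\dim V^\perp\ge2$, this set and $O$ are connected. If $\dim V^\perp=1$, then $O$ has two components, and each meets $\{p<s\}$ in a nonempty connected set.

\begin{proposition}\label{prop:rigid}
Let $n\ge2$, and let $O'$ be a component of $O$. There are a continuous function $\Psi$ on $(\min p,\infty)$ and a function $\bar m:\R^{n+1}\to\R$ such that
\begin{equation}\label{eq:rigid}
R(\beta,\PP)=\Psi\big(\sigma(\beta,\PP)+p(\beta)\big)+\E_\PP[\bar m(z)]
\end{equation}
whenever $\beta\in O'$ and $\sigma(\beta,\PP)>0$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:data} applies at almost every $\beta\in O$. We first show that $G$ and each $m(\cdot,z)$ extend to locally Lipschitz functions. For $0<\tau<k$, let $\PP_{\tau,k}:=(1-\tau^2/k^2)\one_{z_0}+(\tau^2/k^2)\one_{(0,k)}$. By \eqref{eq:split},
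\begin{equation}\label{eq:G}
G(\beta,\tau)=R(\beta,\PP_{\tau,k})-(\tau^2/k^2)\,m(\beta,(0,k)).
\end{equation}
The first term on the right is finite, convex in $\beta$ and concave in $\tau^2$, so it is locally Lipschitz \citep[Theorem~35.1]{rockafellar1970}. Taking $k=1$ extends $G$ to $O\times(0,1)$. Given $z$, let $\PP:=(1-\varepsilon)\PP_{1/2,1}+\varepsilon\one_z$. For $\beta$ in a bounded set and small $\varepsilon>0$, we have $0<\sigma(\beta,\PP)<1$ and
\[
\varepsilon\,m(\beta,z)=R(\beta,\PP)-G(\beta,\sigma(\beta,\PP)).
\]
This extends $m(\cdot,z)$ to $O$, and then \eqref{eq:G} extends $G$ to $O\times(0,\infty)$. By continuity, \eqref{eq:split} holds for all $\beta\in O$.

Next, we determine $m$. Let $Z$ be any countable set containing all rational points. For almost every $(\beta,\tau)\in O\times(0,\infty)$, the function $G$ is differentiable at $(\beta,\tau)$, and $p$ and all $m(\cdot,z)$, $z\in Z$, are differentiable at $\beta$. If $F\subset Z$ is rich and $\mu\in L_\tau^F$, then $\beta$ minimizes $R(\cdot,\mu)$ and $\nabla_\beta\sigma(\beta,\mu)=-\nabla p(\beta)$. Differentiating \eqref{eq:split} gives
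\begin{equation}\label{eq:foc}
\nabla_\beta G(\beta,\tau)-\partial_\tau G(\beta,\tau)\nabla p(\beta)+\E_\mu[\nabla_\beta m(\beta,z)]=0 .
\end{equation}
By (F3), $\nabla_\beta m(\beta,z)$ is an affine function of $T(z)$ on $Z$. It vanishes at $z_0$ and $z_1$. Hence, for almost every $\beta$, there is a matrix $H(\beta)$ with
\[
\nabla_\beta m(\beta,z)=r_z(\beta)H(\beta)x\qquad\forall\,z\in Z .
\]

For rational $x\ne0$, let $a_x(\beta):=m(\beta,(x,1))-m(\beta,(x,0))$. Almost everywhere,
\[
\nabla a_x(\beta)=H(\beta)x,\qquad\nabla\big[m(\beta,(x,0))+(\beta^Tx)\,a_x(\beta)\big]=a_x(\beta)\,x .
\]
The function in brackets is thus continuously differentiable with gradient parallel to $x$. On any cube in $O$ it depends only on $\beta^Tx$, and so does $a_x$. Therefore $H(\beta)x$ is parallel to $x$ for all rational $x$, which means that $H(\beta)$ is a scalar $\eta(\beta)$ times the identity. On a cube, $\eta=\partial_1a_{\mathbf{e}_1}$ depends only on $\beta_1$, and $\eta=\partial_2a_{\mathbf{e}_2}$ depends only on $\beta_2$, up to null sets. So $\eta$ is almost everywhere equal to a constant on $O'$, and this constant does not depend on $Z$. Integrating, we get
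\[
m(\beta,z)=\bar m(z)-\tfrac\eta2\,r_z(\beta)^2\qquad\forall\,\beta\in O',\ z\in\R^{n+1}.
\]

Lastly, put $\bar G(\beta,\tau):=G(\beta,\tau)-\eta\tau^2/2$. Then \eqref{eq:split} holds on $O'$ with $(\bar G,\bar m)$ in place of $(G,m)$, and \eqref{eq:foc} becomes $\nabla_\beta\bar G=\partial_\tau\bar G\,\nabla p$ almost everywhere. The change of variables $s=\tau+p(\beta)$ is locally bi-Lipschitz. Hence $\bar G(\beta,s-p(\beta))$ is locally Lipschitz, and its gradient in $\beta$ vanishes almost everywhere. Since the sets $O'\cap\{p<s\}$ are connected, it is a function $\Psi(s)$ of $s$ alone.
\end{proof}

\subsection{Characterization of the Penalties}

Our second main theorem follows by comparing \eqref{eq:rigid} with the behavior at infinity given in Proposition~\ref{prop:basic}(c).

\begin{theorem}\label{thm:all}
Let $n\ge2$ and $\delta>0$, and let $p$ be a penalty. Consider the conditions
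\begin{itemize}
\item[\rm(U)] one cost function $c$ represents $p$ at $(\PP,\delta)$ for all $\PP\in\mathcal{P}$;
\item[\rm(B)] $p$ is convex, and $p-p_0$ is bounded for some seminorm $p_0$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[\rm(a)] {\rm(B)} implies {\rm(U)}. More precisely, for the translation invariant cost $c_{\R^n,C}$ with $C=\sup(p_0-p)$, the identity \eqref{eq:identity} holds for all $\beta$, all $\PP$ and all radii.
\item[\rm(b)] {\rm(U)} implies that $p$ is convex, that $p^\infty$ is a seminorm, and that for some constant $K$,
\[
-p(0)\le p^\infty(\beta)-p(\beta)\le K\log(2+\|\beta\|)\qquad\forall\,\beta\in\R^n .
\]
\item[\rm(c)] {\rm(U)} implies {\rm(B)} if $c$ is translation invariant, or if $p$ is semialgebraic, or if $p$ is the sum of two nonconstant functions of disjoint blocks of coordinates.
\item[\rm(d)] The logarithm in {\rm(b)} cannot be improved. The penalty $p(\beta)=\sqrt{1+\|\beta\|^2}-\frac14\log(1+\|\beta\|^2)$ satisfies {\rm(U)}, with one cost for all radii.
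\end{itemize}
\end{theorem}

\begin{proof}
Under (B), we have $p^\infty=p_0$, so every subgradient $g$ of $p$ satisfies $g^Tb\le p_0(b)$ for all $b$. Hence $g^T(\beta-\beta')\le p_0(\beta)+p_0(\beta')\le p(\beta)+p(\beta')+2C$, and (a) follows from Proposition~\ref{prop:identity}. Part (d) is proved in Appendix~\ref{app:log}.

Parts (b) and (c) are trivial for constant $p$, so we adopt the setting of Section~\ref{sec:structure}. Fix $v\notin V$. Then $p(tv)\to\infty$ as $t\to\infty$, and $tv$ eventually stays in one component $O'$ of $O$. With $\Psi$ from Proposition~\ref{prop:rigid}, let $\psi:=\sqrt{\max\{\Psi,0\}}$. For each $z$, \eqref{eq:rigid} gives
\begin{equation}\label{eq:point}
\Big|\sqrt{R(\beta,\one_z)}-\psi\big(|r_z(\beta)|+p(\beta)\big)\Big|\le\sqrt{|\bar m(z)|}\qquad\text{if }\beta\in O',\ r_z(\beta)\ne0 .
\end{equation}
For $a\ge0$, take $z=(-av/\|v\|^2,1)$, so that $r_z(tv)=1+at$. Let $b_a:=q_0(v)\ge a$, where $q_0$ is the seminorm of Proposition~\ref{prop:basic}(c) for $\one_z$. The function $t\mapsto at+p(tv)$ is eventually strictly increasing, and we denote its inverse for large $s$ by $t_a(s)$. Then, for each fixed $a$,
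\begin{equation}\label{eq:ray}
\psi(1+s)=b_a\,t_a(s)+O(1)\qquad(s\to\infty).
\end{equation}

We first show that $p^\infty$ is a seminorm. If $p^\infty(v)=\infty$, then $at+p(tv)\le p(2tv)$ for large $t$, so $t_0(s)\le2t_a(s)$ for large $s$. Now \eqref{eq:ray} gives $a\le b_a\le2b_0$ for every $a$, which is impossible. Hence $\alpha:=p^\infty(v)\in(0,\infty)$ and $t_a(s)\sim s/(a+\alpha)$. By \eqref{eq:ray}, the limit $\kappa:=\lim_{s\to\infty}\psi(s)/s$ exists and is positive, and
\[
b_a=\kappa\,(a+\alpha)\qquad\forall\,a\ge0 .
\]
Let $\kappa'$ be the corresponding limit for the component that eventually contains $-tv$. Using the same points $z$ along $-tv$, and $q_0(-v)=q_0(v)$, we get $b_a=\kappa'(a+p^\infty(-v))$ for all $a$. So $\kappa'=\kappa$ and $p^\infty(-v)=p^\infty(v)$. As $p^\infty$ is sublinear and vanishes on $V$, it is a seminorm.

We next bound $p^\infty-p$. Let $\omega(s):=\psi(1+s)/\kappa-s$, and let $e_v(t):=\alpha t-p(tv)$, which is nondecreasing by convexity. Since $(a+\alpha)t_a(s)=s+e_v(t_a(s))$, we can rewrite \eqref{eq:ray} as
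\[
\omega(s)=e_v(t_a(s))+O(1).
\]
Compare $a=0$ with $a=2\alpha$. As $t_{2\alpha}(s)\le t_0(s)/2$ for large $s$, we obtain $e_v(t)-e_v(t/2)=O(1)$. Consequently,
\begin{equation}\label{eq:omega}
e_v(t)=O(\log t),\qquad\omega(t)=e_v(t)+O(1)\qquad(t\to\infty).
\end{equation}
The case $a=0$ also shows that the seminorm $q_0$ for $z=(0,1)$ equals $\kappa p^\infty$ outside $V$, and hence everywhere. Thus \eqref{eq:point} gives
\begin{equation}\label{eq:uniform}
p^\infty(\beta)-p(\beta)=\omega(p(\beta))+O(1)\qquad\text{uniformly in }\beta\in O' .
\end{equation}
There are at most two components, each contains a ray as above, and $p^\infty-p$ is bounded on $\arg\min p$. Together with $p\le p(0)+p^\infty$, this proves (b).

For (c), it suffices by \eqref{eq:uniform} to show that $\omega$ is bounded for each component. It is bounded below by \eqref{eq:omega}.

Suppose that $p$ is semialgebraic. Then so is $e_v$. If $e_v$ were unbounded, its inverse would be semialgebraic and hence bounded by a polynomial \citep[Proposition~2.6.1]{bochnak1998}. This contradicts $e_v(t)=O(\log t)$.

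Suppose that $p$ splits over two blocks. Choose $v_1,v_2\notin V$, one supported in each block. Then $p$ is coercive on their span, so $\dim V^\perp\ge2$ and $O$ is connected. Since $e_{v_1+v_2}=e_{v_1}+e_{v_2}+p(0)$, \eqref{eq:omega} gives $\omega=2\omega+O(1)$.

Suppose that $c$ is translation invariant. Then $R(\beta,\one_z)$ depends on $z$ only through $r_z(\beta)$. By \eqref{eq:rigid}, $\bar m(z)=\bar m(0,r_z(\beta))$ whenever $\beta\in O'$ and $r_z(\beta)>0$. Varying $\beta$ for a fixed $z$ with $x\ne0$ shows that $\bar m(0,\cdot)$ is locally constant, hence constant, on $(0,\infty)$. After absorbing this constant into $\Psi$, we have
\[
\sqrt{R(\beta,\one_z)}=\psi\big(r_z(\beta)+p(\beta)\big)\qquad\text{if }\beta\in O',\ r_z(\beta)>0 .
\]
Fix $\beta_0\in O'$. For $\varepsilon>0$, choose $z$ with $r_z(\beta_0+\varepsilon u\mathbf{e}_1)=u$ for all $u$. By Proposition~\ref{prop:basic}(b), $u\mapsto\psi(u+p(\beta_0+\varepsilon u\mathbf{e}_1))$ is convex on any given bounded subinterval of $(0,\infty)$ when $\varepsilon$ is small. Letting $\varepsilon\to0$ shows that $\psi$ is convex on $(p(\beta_0),\infty)$. Its slope at infinity is $\kappa$, so $\omega$ is eventually nonincreasing. This completes the proof.
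\end{proof}

Theorem~\ref{thm:all} settles the question for the standard penalties when $n\ge2$.
\begin{itemize}
\item One cost serves all data for the Huber penalty, the log-cosh penalty, the insensitive penalty $\sum_j\max\{|\beta_j|-\epsilon,0\}$, and the Huberized total variation.
\item No cost serves all data, even at one radius, for the elastic net with $\alpha>0$, the squared Euclidean norm, the bridge penalty with $k>1$, or the asymmetric Lasso with $a\ne b$. For these penalties, the dependence on $M$ in Theorem~\ref{thm:bounded} cannot be avoided.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

We have shown that, on data with a bounded mean squared response, the square-root model has an optimal transport DRO formulation exactly when its penalty is admissible. Without that bound, the penalty must stay close to a seminorm. The distance is bounded for translation invariant costs, and its largest possible growth for arbitrary costs is logarithmic. These last two converse statements use weighted samples and $n\ge2$. For arbitrary costs, we have not classified the penalties whose distance from a seminorm is unbounded but at most logarithmic. Theorem~\ref{thm:all}(d) gives one that is representable, and Theorem~\ref{thm:all}(c) rules out the separable ones.

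\appendix

\section{Remark on an Earlier Condition for Convex Penalties}\label{app:remark}

\citet[Theorem~1]{olea2022} consider a convex penalty $p$ with Fenchel conjugate $p^*$. They assume that each $\beta$ has a subgradient $g$ for which $a_\beta:=g-\beta\,p^*(g)/\|\beta\|^2$ satisfies $|a_\beta^Tb|\le p(b)$ for all $b$. For $\beta\ne0$, the Fenchel equality gives $a_\beta^T\beta=p(\beta)$. Hence $p(b)=\sup_{\beta\ne0}|a_\beta^Tb|$ for $b\ne0$, and also for $b=0$ by continuity. Thus $p$ is a seminorm.

\section{A Penalty at Logarithmic Distance from a Norm}\label{app:log}

We prove Theorem~\ref{thm:all}(d). The function $\chi(u):=u-\frac12\log u$ is an increasing convex bijection of $[1,\infty)$, and $p(\beta)=\chi(\sqrt{1+\|\beta\|^2})$. So $p$ is convex, $p\ge1$, and $p^\infty(\beta)-p(\beta)=\frac12\log\|\beta\|+o(1)$ as $\|\beta\|\to\infty$. In this appendix, we write $\psi:=\chi^{-1}$.

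\begin{proposition}\label{prop:norm}
For every $\zeta\in\R^{n+1}$, there is a norm $q$ on $\R^{n+1}$ such that
\[
q(-\beta,1)^2=\psi\big(|r_\zeta(\beta)|+p(\beta)\big)^2+16\|\zeta\|^2\qquad\forall\,\beta\in\R^n .
\]
\end{proposition}

\begin{proof}
If $\zeta=0$, take the Euclidean norm. Otherwise, put $k:=16\|\zeta\|^2$. For $w\ne0$, let $u:=|\zeta^Tw|$, $t:=|w_{n+1}|$ and $v:=\|w\|$, and let $h\ge v$ be the unique solution of
\[
h=u+v+\tfrac t2\log(h/v).
\]
Since $t\le v$, we have $h\le v+2u$. Define $q(w):=(h^2+kt^2)^{1/2}$ and $q(0):=0$. This function is continuous, even, positively homogeneous, and positive outside the origin. At $w=(-\beta,1)$ we have $\chi(h)=|r_\zeta(\beta)|+p(\beta)$, so the required formula holds. It remains to prove convexity.

By the implicit function theorem, $q$ is a smooth function of $(u,t,v)$ that is nondecreasing in $u$ and $t$. Its derivative along a line avoiding the origin can therefore only jump upward where $u$ or $t$ vanishes. By continuity, it suffices to show that the Hessian of $q$ is positive semidefinite where $u,t>0$. By homogeneity, we need only consider $\|w\|=1$ and a unit direction orthogonal to $w$. Denoting derivatives in this direction by primes, we have
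\[
v=1,\quad v'=0,\quad v''=1,\quad u''=t''=0,\quad u,|u'|\le\|\zeta\|,\quad t,|t'|\le1 .
\]
Let $\theta:=1-t/(2h)\ge\frac12$, $\xi:=h'/h$ and $\eta:=t'-t\xi$. Differentiating the equation for $h$ gives
\[
\theta h'=u'+\tfrac{t'}2\log h,\qquad\theta h''=1-\tfrac t2+\tfrac t2\xi^2+\xi\eta .
\]
Since $0\le\log h\le h-1\le2\|\zeta\|$, the first equation yields $h'^2\le k$. Also, $qq''=hh''+kh^2\eta^2/q^2$. Minimizing over $\eta$ and using $4\theta h\ge2$, we obtain
\begin{align*}
\frac{\theta qq''}{h}&=1-\frac t2+\frac t2\xi^2+\xi\eta+\frac{\theta kh}{q^2}\eta^2\\
&\ge1-\frac t2+\frac t2\xi^2-\frac{h'^2}{4\theta kh}-\frac{t^2\xi^2}{4\theta h}\ \ge\ \frac12-\frac{h'^2}{2k}\ \ge\ 0 .\qedhere
\end{align*}
\end{proof}

We now construct the cost. For $A\ge0$ and $\rho>0$, let
\[
\Phi_\beta(A,\rho):=\rho\,\psi\big(\sqrt{A/\rho}+p(\beta)\big)^2,
\]
extended continuously by $\Phi_\beta(A,0):=A$. With $h:=\psi(\sqrt A+p(\beta))$, we have for $A>0$ that
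\[
\partial_A\Phi_\beta(A,1)=\frac{h}{h-1/2}\left(1-\frac{p(\beta)+\frac12\log h}{h}\right)^{-1}.
\]
Both factors are positive and decrease in $h$, because $p\ge1$. So $\Phi_\beta(\cdot,1)$ is concave, and its perspective $\Phi_\beta$ is concave and positively homogeneous on $[0,\infty)^2$. Being nonnegative, it is also nondecreasing in $\rho$. Define
\[
c(z',z):=\inf\big\{\rho\ge0\ \big|\ r_{z'}(\beta)^2\le\Phi_\beta(r_z(\beta)^2,\rho)+16\|z\|^2\ \ \forall\,\beta\in\R^n\big\}.
\]
By continuity and monotonicity, the infimum is attained when it is finite, and the sublevel sets of $c$ are closed. Moreover $c(z,z)=0$, so $c$ is a cost function. Jensen's inequality gives
\begin{equation}\label{eq:log}
R_\delta(\beta,\PP)\le\Phi_\beta\big(\sigma(\beta,\PP)^2,\delta\big)+16\,\E_\PP[\|z\|^2].
\end{equation}

To prove equality, fix $\beta$. Give each atom $z$ the budget $\rho_z:=\delta r_z(\beta)^2/\sigma(\beta,\PP)^2$, or $\rho_z:=\delta$ if $\sigma(\beta,\PP)=0$. The function
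\[
\beta'\mapsto\big(\Phi_{\beta'}(r_z(\beta')^2,\rho_z)+16\|z\|^2\big)^{1/2}
\]
is a seminorm evaluated at $(-\beta',1)$. This is immediate if $\rho_z=0$, and otherwise it follows from Proposition~\ref{prop:norm} with $\zeta=z/\sqrt{\rho_z}$. A subgradient $z'$ of this seminorm at $(-\beta,1)$ satisfies
\[
c(z',z)\le\rho_z,\qquad r_{z'}(\beta)^2=\Phi_\beta(r_z(\beta)^2,\rho_z)+16\|z\|^2 .
\]
Moving each $z$ to $z'$ costs at most $\delta$ and, by the homogeneity of $\Phi_\beta$, attains equality in \eqref{eq:log}. Therefore
\[
R_\delta(\beta,\PP)=\delta\,\psi\Big(\frac{\sigma(\beta,\PP)+\sqrt\delta\,p(\beta)}{\sqrt\delta}\Big)^2+16\,\E_\PP[\|z\|^2].
\]
Since $\psi$ is positive and strictly increasing, \eqref{eq:sr} and \eqref{eq:dro} have the same solutions for all $\PP$ and $\delta$. \qed

\end{document}
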